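# A sequential quadratically constrained quadratic programming method with recovered Hessians, and the optimal oracle exponent 1/4 for convex QCQP in polynomial dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** SQP and interior point methods see the curvature of a problem only through Hessians of the Lagrangian, whereas sequential quadratically constrained quadratic programming (SQCQP) methods use the Hessian of every constraint. We determine the cost of this restriction, counting calls to an oracle that returns all function values, all gradients and one weighted sum of Hessians. We give a deterministic method that solves a normalized convex quadratically constrained quadratic program (QCQP) with $n$ variables and $m$ constraints to accuracy $\varepsilon$ in $O(m^{1/4}\log^7(mn/\varepsilon))$ calls. We prove that, for polynomially large $n$ and $1/\varepsilon$, the exponent $1/4$ cannot be lowered even by randomization. For normalized convex programs with Lipschitz Hessians and polynomially many variables and constraints, randomized methods using this oracle need $\Omega(\varepsilon^{-1/3})$ calls, while an SQCQP method needs $\tilde O(\varepsilon^{-2/7})$ iterations. Arithmetic work is not counted.

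*AMS* 2020 *Mathematics Subject Classification.* 90C25, 90C55, 90C60.

*Key words and phrases.* Convex programming, SQCQP method, Hessian of the Lagrangian, oracle complexity, randomized lower bound.

## §1. Introduction

Our subject is the convex program

$$
\min\ g_0(x)\quad\text{s.t.}\quad g_i(x)\le 0\quad(i=1,\dots,m),\tag{1.1}
$$

where $g_0,\dots,g_m:\mathbf R^n\to\mathbf R$ are convex and twice continuously differentiable. We call (1.1) a convex QCQP when all these functions are quadratic. SQP and interior point methods access the problem through the *Lagrangian oracle*

$$
(x,\lambda)\in\mathbf R^n\times\mathbf R^{m+1}\ \longmapsto\ \Big(\big(g_i(x),\nabla g_i(x)\big)_{i=0}^m,\ \sum_{i=0}^m\lambda_i\nabla^2g_i(x)\Big).\tag{1.2}
$$

SQCQP methods keep a quadratic model of each constraint. They use the *full oracle*, which returns every $\nabla^2g_i(x)$ separately.

Fukushima, Luo and Tseng [12] proved global and quadratic convergence of an SQCQP method that is free of the Maratos effect. Solodov [23] obtained feasible subproblems by a slack variable. Kato, Narushima and Yabe [15] allowed inexact subproblem solutions. Kato [14] added nonmonotone line searches and suggested replacing each $\nabla^2g_i$ by a sparse positive definite approximation. Complexity bounds for methods of this kind were given by Monteiro, Sicre and Svaiter [18] and by Doikov and Nesterov [11]. These works do not decide whether the individual Hessians give an advantage that no method based on (1.2) can match.

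A convex QCQP is a natural test, since one call of the full oracle reveals it. With (1.2), the interior point theory of Nesterov and Nemirovskii [21] gives $\tilde O(\sqrt m)$ calls. Without constraints, the optimal second-order complexity is of order $\varepsilon^{-2/7}$, by Monteiro and Svaiter [19], Kovalev and Gasnikov [16] and Arjevani, Shamir and Shiff [2]. For general convex-concave saddle problems it is $\varepsilon^{-2/5}$ up to logarithms; see Li et al. [17].

Carmon, Jambulapati, Jin and Sidford [6, 7] showed that about $\varepsilon^{-1/3}$ passes over the data are optimal for minimizing the maximum of many smooth functions. Their lower bound hides each link of a chain in a random function. It allows derivatives of every order, so it cannot separate our two oracles. Simchowitz [22] proved randomized lower bounds for one quadratic function and a gradient oracle.

Under the normalization stated in Section 2, we prove the following.

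1. A deterministic method solves a convex QCQP in $O(m^{1/4}\log^7(mn/\varepsilon))$ calls of (1.2) (Theorem 2). It rests on the fact that $m$ positive semidefinite matrices whose sum is at most $I$ can all be recovered to spectral error $\delta$ from $\tilde O(1/\delta)$ subset sums.
2. Deterministic methods need $\Omega(\min\{n,m^{1/4},\varepsilon^{-1/3}\})$ calls on convex QCQPs, and this is tight up to logarithms (Theorem 3).
3. For each $\delta>0$ and all large $T$, no randomized method solves all convex QCQPs in $T$ calls when $m\ge C_\delta T^{4+\delta}$, $\varepsilon\le T^{-3}/C_\delta$ and $n\ge T^{C_\delta}$ (Theorem 4).

An SQCQP method with the full oracle needs only $\tilde O(\varepsilon^{-2/7})$ calls on convex programs with Lipschitz Hessians (Theorem 1). The third result therefore separates SQCQP from every method based on (1.2).

Section 2 describes the model and the basic iteration. Section 3 presents the method with recovered Hessians, and Section 4 proves the lower bounds.

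We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $B(x,\rho)$ for a closed ball. We put $\mathcal B=B(0,1)$. The symbol $\tilde O$ hides powers of $\log(mn/\varepsilon)$.

## §2. Oracle model and the accelerated SQCQP iteration

Let $m\ge1$ and $0<\varepsilon\le1/2$. A point $x$ is an *$\varepsilon$-solution* if $g_0(x)$ exceeds the optimal value by at most $\varepsilon$ and $g_i(x)\le\varepsilon$ for $i\ge1$. An algorithm chooses its queries and its output by measurable rules that are defined for all possible answers. The rules of a randomized algorithm also depend on a random seed. All computations on known data, including the solution of subproblems, are exact and free.

**Assumption Scale**

- (S1) $|g_i(0)|\le1$, $\|\nabla g_i(0)\|\le1$ and $\|\nabla^2g_i(x)\|\le1$ for all $x$ and $i=0,\dots,m$.
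- (S2) Each $\nabla^2g_i$ is Lipschitz continuous with constant $1$.
- (S3) Problem (1.1) has an optimal solution in $\mathcal B$.

Every solvable convex QCQP satisfies these conditions after rescaling.

For upper bounds, we replace $g_0$ by $g_0-t$ with $t\in[-3,3]$ and solve the following problem:

$$
\text{given that }\max_{0\le i\le m}g_i(x_*)\le0\text{ for some }x_*\in\mathcal B,\ \text{ find }x\text{ with }\max_{0\le i\le m}g_i(x)\le\varepsilon.\tag{2.1}
$$

If a solver for (2.1) breaks down, exceeds its budget or returns a wrong point, then $t$ is below the optimal value. Bisection on $t$ thus gives a $2\varepsilon$-solution in $O(\log(1/\varepsilon))$ runs. After the shift, $|g_i|\le6$ and $\|\nabla g_i\|\le2$ on $\mathcal B$.

Let $\varphi_i$ be finitely many convex functions with $M$-Lipschitz Hessians, and put

$$
S(x)=\log\sum_i e^{\varphi_i(x)},\qquad p_i=e^{\varphi_i(x)-S(x)}.
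$$

We call matrices $G_i$ *$L$-admissible at $x$* if

$$
G_i\succeq0,\qquad\|G_i-\nabla^2\varphi_i(x)\|\le L,\qquad\sum_ip_iG_i=\sum_ip_i\nabla^2\varphi_i(x).\tag{2.2}
$$

They define the convex *model* $\hat S=\log\sum_ie^{\hat\varphi_i}$, where

$$
\hat\varphi_i(x+d)=\varphi_i(x)+\nabla\varphi_i(x)^Td+\tfrac12d^TG_id.
$$

The first lemma shows that minimizing the model halves the local error. For quadratic functions, the permitted radius does not depend on the regularization.

**Lemma 1.** *Let $Y\subset B(x,\rho)$ be a compact convex set containing $x$, and let $\omega$ be a $\mu$-strongly convex quadratic function. Suppose that (2.2) holds and that*

$$
L\rho^2/2+M\rho^3/6\le c:=1/3600,\qquad M\rho\le\mu/4.
$$

*If $x^+$ minimizes $\hat S+\omega$ on $Y$, then*

$$
(S+\omega)(x^+)-\min_Y(S+\omega)\le\tfrac12\big[(S+\omega)(x)-\min_Y(S+\omega)\big].
$$

*Proof.* For $w=(y,\tau)\in Y\times\mathbf R$, put

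$$
\Phi(w)=\sum_ie^{\varphi_i(y)-\tau}+\tau-1+\omega(y).
$$

This function is convex, and its minimum over $\tau$ is $(S+\omega)(y)$. Let $w_0=(x,S(x))$ and $\mathcal J(w)=\Phi(w_0)+\Phi(w)-2\Phi((w_0+w)/2)$. Hats denote the same quantities for $\hat\varphi_i$. We first prove

$$
|\Phi(w)-\hat\Phi(w)|\le(\mathcal J(w)+\hat{\mathcal J}(w))/10.\tag{2.3}
$$

Fix $i$ and put

$$
t=\varphi_i(y)-\varphi_i(x)-\tau+S(x),\qquad j=\frac{\varphi_i(x)+\varphi_i(y)}2-\varphi_i\Big(\frac{x+y}2\Big)\ge0.
$$

The $i$-th exponential contributes $p_iJ$ to $\mathcal J$, where

$$
J=1+e^t-2e^{t/2-j}\ge\max\{(e^{t/2}-1)^2,\ 1-e^{-2j}\}\ge\min\{j,1/2\}.
$$

Let $u=|t-\hat t|$, $W=J+\hat J$ and $E=M\|y-x\|^3$. Taylor's theorem gives $u\le c$. It also shows that the linearization errors of $\varphi_i$ and $\hat\varphi_i$ at $y$ lie in $[0,4j+E]$ and $[0,4\hat j]$. Their difference is $t-\hat t$, so $u\le4(j+\hat j)+E$. The two bounds on $u$ imply $u\le4W+E$. By the mean value theorem,

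$$
|e^t-e^{\hat t}-(t-\hat t)|\le u(W+2\sqrt W)\le cW+\sqrt c\,(W+u)\le W/10+E/60.
$$

By the equality in (2.2), the $p$-weighted sum of the numbers $t-\hat t$ has modulus at most $E/6$. The function $\omega$ contributes at least $\mu\|y-x\|^2/4$ to each of $\mathcal J$ and $\hat{\mathcal J}$. Since $11E/60\le\mu\|y-x\|^2/20$, inequality (2.3) follows.

Let $w^*$ and $w^+$ minimize $\Phi$ and $\hat\Phi$. Put

$$
\Delta=\Phi(w_0)-\Phi(w^*),\qquad\hat\Delta=\hat\Phi(w_0)-\hat\Phi(w^+),
$$

$$
a=\Phi(w^+)-\Phi(w^*),\qquad b=\hat\Phi(w^*)-\hat\Phi(w^+)\ge0.
$$

We have $\Phi(w_0)=\hat\Phi(w_0)$, and the values at midpoints are at least the minimum values. Hence (2.3) at $w^+$ and at $w^*$ gives

$$
a-\Delta+\hat\Delta\le(\Delta+\hat\Delta+a)/10,\qquad b-\hat\Delta+\Delta\le(\Delta+\hat\Delta+b)/10.
$$

The second inequality yields $\hat\Delta\ge9\Delta/11$. The first then yields $a\le(11/9-9/11)\Delta\le\Delta/2$. □

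We now accelerate this step. Acceleration of minimization in small balls is due to Carmon et al. [5], and balls of radius about $L^{-1/2}$ appear in [7]. We use the contracted proximal form of [10, 7], with predetermined parameters as in [16].

Let $X$ be a compact convex set of diameter at most $1$ on which $S$ varies by at most $V$, and let $0<\eta\le1\le V$.

**Algorithm ACC**

**Step 0** Put $\theta^{-1}=\max\{2,(3600L)^{1/3},(3600M/\eta)^{2/7}\}$ and $\gamma_k=V(1-\theta)^k$. Let $K$ be the first index with $\gamma_K\le\eta/2$. Put $\nu=1/(4K)$ and $\zeta=\eta\nu^2\sqrt\theta/16$. Choose $x_0=v_0\in X$ and set $k=1$.

**Step 1** Put $P_k(v)=S((1-\theta)x_{k-1}+\theta v)+\frac{\gamma_k}2\|v-v_{k-1}\|^2$ and $D=\sqrt\theta$.

**Step 2** Starting from $v=v_{k-1}$, do the following $\lceil4D\theta^{-1/2}\log(V/\zeta)\rceil$ times. Replace $S$ in $P_k$ by an $L$-admissible model at $(1-\theta)x_{k-1}+\theta v$, and move $v$ to the minimizer of the resulting function on $X\cap B(v_{k-1},D)\cap B(v,\sqrt\theta)$.

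**Step 3** If $\|v-v_{k-1}\|>D/2$, double $D$ and return to Step 2.

**Step 4** Put $v_k=v$ and $x_k=(1-\theta)x_{k-1}+\theta v_k$. If $k=K$, output $x_K$. Otherwise increase $k$ and return to Step 1.

The second lemma bounds the number of models used.

**Lemma 2.** *Algorithm ACC uses $O(\theta^{-1}\log^2(V/(\eta\theta)))$ models, and $S(x_K)\le\min_XS+\eta$.*

*Proof.* We have $\gamma_k\ge\eta/4$ for $k\le K$. By the choice of $\theta$, Lemma 1 applies with $\rho=\theta^{3/2}$ and $\mu=\gamma_k/\theta^2$.

The ball $B(v,\sqrt\theta)$ contains a fraction $\sqrt\theta/(2D)$ of the segment from $v$ to the minimizer of $P_k$ on $X_D=X\cap B(v_{k-1},D)$. Each model therefore multiplies the error on $X_D$ by at most $1-\sqrt\theta/(4D)$. The initial error is at most $V$, so Step 2 ends with error at most $\zeta$.

If $v$ is accepted, then $v+\frac{\sqrt\theta}2(u-v)\in X_D$ for every $u\in X$. By convexity, the error of $v_k$ on $X$ is at most $2\zeta/\sqrt\theta\le\gamma_k\nu^2/2$. Hence $\|v_k-v_k^*\|\le\nu$, where $v_k^*$ minimizes $P_k$ on $X$. Step 3 accepts as soon as $D\ge2(\|v_k^*-v_{k-1}\|+\nu)$. Thus the last value of $D$ satisfies

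$$
D\le\sqrt\theta+4\|v_k-v_{k-1}\|+8\nu.\tag{2.4}
$$

Let $u$ minimize $S$ on $X$. Strong convexity gives

$$
P_k(v_k)+\tfrac{\gamma_k}2\|u-v_k\|^2\le P_k(u)+2\gamma_k\nu.
$$

With $E_k=(S(x_k)-S(u))/\gamma_k+\frac12\|u-v_k\|^2$, convexity of $S$ turns this into

$$
E_k+\tfrac12\|v_k-v_{k-1}\|^2\le E_{k-1}+2\nu.
$$

Since $E_0\le3/2$, we obtain $S(x_K)-S(u)\le2\gamma_K\le\eta$ and $\sum_k\|v_k-v_{k-1}\|^2\le4$. By (2.4) and the Cauchy–Schwarz inequality, the number of models is $O((K+\sqrt{K/\theta})\log(V/\zeta))$. Finally, $K=O(\theta^{-1}\log(2V/\eta))$. □

Both lemmas hold in any Euclidean norm, by a linear change of variables. They give the following bounds.

**Theorem 1.** *Under Assumption Scale, an $\varepsilon$-solution can be found deterministically in $O(\varepsilon^{-1/3}\log^4(m/\varepsilon))$ calls of the Lagrangian oracle, and in $O(\varepsilon^{-2/7}\log^4(m/\varepsilon))$ calls of the full oracle.*

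*Proof.* Take $X=\mathcal B$ with the norm $\|\cdot\|/2$, $\eta=1$, and $\varphi_i=ag_i$ with $a=(1+\log(m+1))/\varepsilon$. Since $S(x_*)\le\log(m+1)$, the output of Algorithm ACC solves (2.1). Here $M,V=O(a)$.

The full oracle permits $L=0$. With two calls of (1.2), we can take every $G_i$ equal to $\sum_jp_j\nabla^2\varphi_j(x)$, which gives $L=O(a)$. Lemma 2 and bisection complete the proof. □

## §3. SQCQP method with recovered Hessians and its complexity

In this section $A_i=\nabla^2g_i$ is constant. We first recover approximations of all the $A_i$ from few weighted sums, and then use them in Algorithm ACC.

Let $B_0,\dots,B_m\succeq0$ be unknown $n\times n$ matrices with $\sum_iB_i\preceq I$, and let $0<\delta\le1$. We may ask for the sum of any subset of them. For scalars, the Count-Min sketch and the bit tests of Cormode and Muthukrishnan [8, 9] address this problem. We combine these ideas with matrix multiplicative weights [3].

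Put $\ell=\lceil\log_2(m+1)\rceil$, and let $d(i,j)$ be the Hamming distance between the binary expansions of $i$ and $j$. For a partition $\pi$ of the indices, let $\pi(i)$ be the part containing $i$, and put

$$
M_i(\pi)=\sum_{j\in\pi(i)}B_j,\qquad N_i(\pi)=\sum_{j\in\pi(i)}d(i,j)B_j.
$$

Then $0\preceq M_i(\pi)-B_i\preceq N_i(\pi)$. All these matrices are obtained from $\ell+1$ queries per part: the sum over the part and, for each bit, the sum over the members in which that bit is $1$.

Fix $O(\ell^3)$ two-colourings of the indices such that any two distinct indices have equal colours in at most a fraction $(1+1/\ell)/2$ of them. Such a family exists by Hoeffding's inequality.

**Algorithm Recover**

**Step 0** Put $b=\lceil\log_2(300\ell/\delta)\rceil$ and $R=\lceil50\log(n(m+1))\rceil$. If $b\ge\ell$, query each $B_i$ and stop. Otherwise set $r=1$.

**Step 1** Put $W_i=\exp(\sum_{s<r}Y_i^s)$, and scale these matrices by a common factor so that $\sum_i\operatorname{tr}W_i=1$.

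**Step 2** Start with the partition into one part. Refine it $b$ times, each time by the colouring that minimizes the cost $\sum_i\langle W_i,N_i(\pi)\rangle$.

**Step 3** Put $M_i^r=M_i(\pi)$, $N_i^r=N_i(\pi)$ and $Y_i^r=N_i^r(\delta I+N_i^r)^{-1}$. If $r<R$, increase $r$ and return to Step 1.

**Step 4** Output symmetric matrices $\hat B_i$ with $0\preceq M_i^r-\hat B_i\preceq N_i^r$ for all $r$.

Step 4 is feasible because $B_i$ satisfies its conditions. The next lemma shows that every solution is accurate.

**Lemma 3.** *Algorithm Recover makes $O(\delta^{-1}\ell^5\log(n(m+1)))$ queries, and $\|\hat B_i-B_i\|\le\delta$ for all $i$.*

*Proof.* Each execution of Step 2 takes $O(\ell^42^b)$ queries, which gives the count. The initial cost is at most $\ell$. By averaging over the colourings, each refinement multiplies it by at most $(1+1/\ell)/2$. The final cost is thus at most $e\ell2^{-b}\le\delta/100$. Since $Y_i^r\preceq N_i^r/\delta$, we get $\sum_i\langle W_i,Y_i^r\rangle\le1/100$.

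We use the Golden–Thompson inequality $\operatorname{tr}e^{A+Y}\le\operatorname{tr}(e^Ae^Y)$, together with $e^Y\preceq I+2Y$ for $0\preceq Y\preceq I$. They show that $\sum_i\operatorname{tr}\exp(\sum_{s\le r}Y_i^s)$ grows by a factor of at most $1+1/50$ per round. Therefore

$$
\sum_{r=1}^RY_i^r\preceq\big(\log(n(m+1))+R/50\big)I\preceq\frac R{25}I.\tag{3.1}
$$

Fix $i$, put $D=\hat B_i-B_i$, and choose a unit vector $u$ with $|u^TDu|=\|D\|$. By (3.1), there is a round $r$ in which $Y=Y_i^r$ satisfies $\|Yu\|^2\le u^TYu\le1/25$. Put $N=N_i^r$ and $Z=I-Y=\delta(\delta I+N)^{-1}$. Since $-N\preceq D\preceq N$, we have $\|ZDZ\|\le\|ZNZ\|\le\delta/4$. The identity $D=ZDZ+YD+ZDY$ now gives

$$
\|D\|\le\delta/4+\tfrac25\|D\|.
$$

Hence $\|D\|\le\delta$. □

The main algorithm maintains a scale $s_i$ for each function and an ellipsoid containing $x_*$. We write $\|d\|_H^2=d^THd$.

**Algorithm RSQCQP**

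**Step 0** Put $J=\lceil\log_2(12/\varepsilon)\rceil$, $N=(m+1)(2J+2)$, $\kappa=2\log(3N)$, $U=\kappa4^J$ and $\delta=m^{-1/4}$. Let $\mathcal A=\{\kappa,1,2^{-1},\dots,2^{-2J}\}$. Set $\bar x=z=0$, $s_i=6$ and $k=0$.

**Step 1** Query $H=I+\sum_iA_i/s_i$. Apply Algorithm Recover to $B_i=H^{-1/2}A_iH^{-1/2}/s_i$.

**Step 2** Apply Algorithm ACC to the $N$ functions $\varphi_{i,a}=ag_i/s_i$ $(a\in\mathcal A)$ on

$$
X=\{x\in\mathcal B:\|x-z\|_H^2\le24N\}.
$$

Use the norm $\|\cdot\|_H/\sqrt{96N}$ and the parameters $V=2U$, $\eta=1/(2U^2)$, $M=0$ and $L=192\kappa\delta N$. At a point $x$, put $\lambda_i(x)=\sum_{a\in\mathcal A}(a/s_i)e^{\varphi_{i,a}(x)}$, and use the matrices $aG_i/s_i$, where

$$
G_i\succeq0,\qquad\|H^{-1/2}G_iH^{-1/2}/s_i-\hat B_i\|\le\delta,\qquad\sum_i\lambda_i(x)G_i=\sum_i\lambda_i(x)A_i.\tag{3.2}
$$

Call the output $z^+$.

**Step 3** Replace $z$ by $z^+$, $\bar x$ by $(\bar x+z^+)/2$, and $s_i$ by $s_i^+=(s_i-g_i(z^+))/2$. Increase $k$. If $k=J$, output $\bar x$. Otherwise return to Step 1.

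System (3.2) is convex, has the solution $G_i=A_i$, and can be written down after two oracle calls. By Lemma 3, each of its solutions gives $L$-admissible matrices. The following lemma states the invariants.

**Lemma 4.** *Let $x_*$ be as in (2.1). After $k\le J$ executions of Step 3, with $H=I+\sum_iA_i/s_i$, we have*

$$
g_i(\bar x)+s_i\le12\cdot2^{-k},\qquad6\cdot4^{-k}\le s_i\le6,\qquad\|x_*-z\|_H^2\le24N.
$$

*Proof.* The claims hold for $k=0$. Assume them for some $k<J$. The first passes to $k+1$ by convexity.

We have $|\varphi_{i,a}|\le U$ on $\mathcal B$ and $x_*\in X$. Lemma 2 gives $S(z^+)\le\log N+\eta\le\log(3N)$. The term with $a=\kappa$ shows that $g_i(z^+)\le s_i/2$. Hence $s_i/4\le s_i^+\le6$, which is the second claim.

Next we show that

$$
\lambda_i(z^+)\ge1/(4es_i^+).\tag{3.3}
$$

If $g_i(z^+)\ge-s_i$, the term with $a=1$ gives this. Otherwise, some $a\in\mathcal A$ satisfies $1/2<a|g_i(z^+)|/s_i\le1$. Its term is at least $1/(2e|g_i(z^+)|)$, and $s_i^+\ge|g_i(z^+)|/2$.

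Put $d=x_*-z^+$ and $\sigma(\alpha)=S(z^++\alpha d)$ for $\alpha\in[0,1]$. Along this segment, the first two derivatives of each $\varphi_{i,a}$ are bounded by $2U/3$. Thus $\sigma''\le2U/3+4U^2/9\le U^2$. Since $\sigma(U^{-2})\ge\sigma(0)-\eta$, it follows that $\sigma'(0)\ge-1$. Applying $e^t\ge1+t$ to each term, we obtain

$$
N\ge e^{S(x_*)}\ge e^{S(z^+)}(1+\sigma'(0))+\frac12\sum_i\lambda_i(z^+)d^TA_id.
$$

By (3.3), $\|d\|^2+\sum_id^TA_id/s_i^+\le4+8eN\le24N$. □

We obtain the upper bound from Lemmas 2–4.

**Theorem 2.** *For a convex QCQP satisfying Assumption Scale, an $\varepsilon$-solution can be found deterministically in $O(m^{1/4}\log^7(mn/\varepsilon))$ calls of the Lagrangian oracle.*

*Proof.* By Lemma 4, Algorithm RSQCQP solves (2.1). Put $\Lambda=\log(mn/\varepsilon)$. Including bisection, Steps 1 and 2 are executed $O(\Lambda^2)$ times. Step 2 takes $O((\kappa\delta N)^{1/3}\Lambda^2)=O((\delta m)^{1/3}\Lambda^{8/3})$ calls, and Step 1 takes $O(\delta^{-1}\Lambda^6)$ calls.

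With $\delta=m^{-1/4}$, the total is $O(m^{1/4}\Lambda^8)$. Lemma 4 does not depend on the value of $\delta$, so we may instead take $\delta=\min\{1,\Lambda m^{-1/4}\}$. When $\delta=1$, we skip Algorithm Recover and take $\hat B_i=0$. This choice gives the stated bound. □

## §4. Lower bounds

All hard problems below are convex QCQPs satisfying Assumption Scale. For deterministic methods, a resisting oracle in the manner of Nemirovsky and Yudin [20] is enough.

**Theorem 3.** *Let $k\ge1$, $m\ge40k^4$, $n\ge2k+1$ and $\varepsilon\le1/(320k^3)$. No deterministic algorithm finds an $\varepsilon$-solution of every convex QCQP satisfying Assumption Scale in fewer than $k$ calls of the Lagrangian oracle.*

*Proof.* Put $\rho=40k^3$, and regard the output as the last of $k$ queries $(x^t,\lambda^t)$. Fix a unit vector $u_0$. We construct

$$
g_0(x)=-u_0^Tx,\qquad g_i(x)=\frac1{8\rho}\Big(4\|x\|^2-4+\sum_{t=1}^kz_i^t\big((u_{t-1}-u_t)^Tx\big)^2\Big).
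$$

After query $t$ is posed, choose a unit vector $u_t$ orthogonal to $u_0,\dots,u_{t-1}$ and $x^1,\dots,x^t$. Consider the polytope

$$
\Big\{a\in\mathbf R^m_+:\ \sum_{i=1}^ma_i=m,\ \ \sum_{i=1}^m\lambda_i^s(a_i-1)=0\ \ (s<t)\Big\}.
$$

A vertex $a$ has at most $k$ nonzero entries, so one entry is at least $\rho$. Scaling $a-(1,\dots,1)^T$ gives a vector $z^t$ with entries at least $-1$ and maximum $\rho-1$. Answer the query using the first $t$ terms of the sum. Later terms do not change the answer, by the two orthogonality conditions.

Since $\sum_t((u_{t-1}-u_t)^Tx)^2\le4\|x\|^2$, we have $0\preceq\nabla^2g_i\preceq I$. The average of the constraints implies $\|x\|\le1$. The point $(k+1)^{-1/2}\sum_tu_t$ is feasible, so the optimal value is at most $-(2k)^{-1/2}$.

If the output violates no constraint by more than $\varepsilon\le1/(8\rho)$, then $\rho((u_{t-1}-u_t)^Tx^k)^2\le5$ for every $t$. Since $u_k^Tx^k=0$, we get $u_0^Tx^k\le k\sqrt{5/\rho}=(8k)^{-1/2}$. The objective error is then at least $(8k)^{-1/2}>\varepsilon$. □

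A QCQP is determined by $n+1$ calls. Theorems 1–3 therefore show that its deterministic complexity is $\min\{n,m^{1/4},\varepsilon^{-1/3}\}$ up to a factor $O(\log^7(mn/\varepsilon))$.

Against a randomized algorithm, the problem must be fixed before the multipliers are chosen. Moreover, with a budget near our bound, the algorithm may recover the Hessians of a noticeable fraction of the constraints. We therefore make each link of the chain a product of random rotations that belong to several constraints. The identity of these constraints is encoded in the preceding links.

**Parameters.** Fix $\delta\in(0,1]$. Let $r$ be the least multiple of $4$ with $r\ge1200/\delta$, and put $h=4r^2$. From now on, constants may depend on $\delta$, and the number $T$ of calls is sufficiently large. Put $L=Th+1$ and $\Gamma=Lh$. Choose powers of two $\gamma^{-1}$, $K$ and $m$ with

$$
T^{\delta/6}\le\gamma^{-1}<2T^{\delta/6},\qquad T\gamma^{-6}\le K<2T\gamma^{-6},\qquad1600K\Gamma^3\le m<3200K\Gamma^3.
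$$

Then $m=O(T^{4+\delta})$ and $\gamma^{r/4}\le m^{-8}$. Put $b=8K/m$.

Index the constraints by the field $\mathbf F$ with $m$ elements. Fix additive subgroups $D'\subset D$ of orders $\gamma^{-3}$ and $K$. For $a\in\mathbf F\setminus\{0\}$, an *$a$-class* is a coset of $aD'$. For each $a$, assign distinct coordinate vectors $e(c)\in\mathbf R^m$ to the $a$-classes $c$.

**Variables.** A *cell* is a tuple $(a,t,c_1,\dots,c_h)$, where $a\ne0$, the *level* $t$ lies in $\{1,\dots,L\}$, and the $c_s$ are $a$-classes. Each cell has variables $y_0,\dots,y_h\in\mathbf R^m$. We identify coordinate $e(c_{h+1})$ of $y_h$ in the cell $(a,t,c_1,\dots,c_h)$ with coordinate $e(c_1)$ of $y_0$ in the cell $(a,t+1,c_2,\dots,c_{h+1})$. The vector $x$ collects all variables, and its dimension is $T^{O(1)}$.

**Constraints.** The $s$-th *edge* of a cell, $1\le s\le h$, carries an $m\times m$ matrix $W_l$ for each $l\in c_s+aD$. Let $Q_l(x)$ be the sum of

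$$
\|y_s\|^2+\|y_{s-1}\|^2-2y_s^TW_ly_{s-1}
$$

over all edges that carry a matrix with index $l$. Constraint $l$ is

$$
\big(Q_l(x)+b\|x\|^2-b\big)/10\le0.\tag{4.1}
$$

Under the law $\mathbf P_0$, all matrices are independent. For $l\in c_s$, the matrix $W_l$ has the Haar distribution on $SO(m)$. The other matrices have independent $N(0,1/(25m))$ entries. With probability $1-m^{-\omega(1)}$, every edge satisfies

$$
\Big\|\sum_{l\notin c_s}\alpha_lW_l\Big\|\le\|\alpha\|\quad\text{for all }\alpha,\tag{4.2}
$$

$$
\Big\|\gamma^3\sum_{j\in c_s}W_jMW_j^T-\frac{\operatorname{tr}M}mI\Big\|_F\le\gamma\|M\|_F\quad\text{for all }M.\tag{4.3}
$$

Indeed, the Sudakov–Fernique inequality bounds the expected supremum over unit $\alpha$ in (4.2) by $(2\sqrt m+\sqrt K)/(5\sqrt m)\le3/5$. Gaussian concentration then bounds the failure probability by $e^{-2m}$; see [25]. The matrix Bernstein inequality [24], applied to $W_j\otimes W_j$, bounds the failure probability of (4.3) by $2m^2e^{-1/(10\gamma)}$. There are only polynomially many edges. Property (4.3) is a weak form of quantum expansion [13].

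**The hidden chain.** Put $i_0=\dots=i_h=0$. Under $\mathbf P_0$, let $i_{h+1},\dots,i_{L+h}$ be uniform in $\mathbf F$, independent of one another and of the matrices. We call the $i_t$ *keys*.

For each $(a,t)$, the *true cell* has the classes $c_s=i_{t+s-1}+aD'$. On its $s$-th edge, put $O_s=W_{i_{t+s-1}}$. Its entrance and exit are

$$
e^-=e(i_{t-1}+aD'),\qquad e^+=e(i_{t+h}+aD').
$$

The exit coordinate of one true cell is the entrance coordinate of the next. Let $\xi_t(x)$ be $(m-1)^{-1/2}$ times the sum over $a$ of the exit coordinates at level $t$. Define $\xi_0(x)$ in the same way from the entrances at level $1$. The objective function is $-\xi_0(x)$, which is not random.

Let $dz$ be the uniform probability measure on the unit sphere of $\mathbf R^m$. Let $\chi(v,\cdot)$ be the density of the uniform law on the cap with centre $v$ and geodesic radius $1/m$. For each true cell, put

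$$
Z_{a,t}=\int\chi(O_{h/2}\cdots O_1e^-,z)\,\chi(O_{h/2+1}^T\cdots O_h^Te^+,z)\,dz.
$$

Given the keys, these variables are independent with mean $1$ under $\mathbf P_0$. Let $\mathbf P_t$ have density $\prod_a\prod_{s\le t}Z_{a,s}$ with respect to $\mathbf P_0$, and let $\mathbf E_t$ be its expectation. The hard distribution is $\mathbf P_L$. It leaves the Gaussian matrices unchanged, and almost surely every true cell satisfies

$$
\|O_h\cdots O_1e^--e^+\|\le2/m.\tag{4.4}
$$

The next lemma says that an approximate solution must locate the end of the chain.

**Lemma 5.** *Suppose that (4.2) and (4.4) hold and that $\varepsilon\le b/10$. Then the problem is a convex QCQP satisfying Assumption Scale. Every $\varepsilon$-solution $x$ satisfies $\|x\|^2\le2$ and $\xi_L(x)\ge1/(4\sqrt\Gamma)$.*

*Proof.* We have $\|W_l\|\le1$, and each variable meets at most two edges. Hence every term of $Q_l$ is nonnegative and $Q_l(x)\le4\|x\|^2$. The feasible set contains $0$ and lies in $\mathcal B$. This gives the first claim.

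Put $\alpha=((m-1)(\Gamma+1))^{-1/2}$. In each true cell, set $y_s=\alpha O_s\cdots O_1e^-$ for $s<h$ and $y_h=\alpha e^+$. Set all other variables to zero. This defines a unit vector $\bar x$.

Fix $l,t,s$, and consider the $s$-th edges of the true cells at level $t$. If $l=i_{t+s-1}$, each contributes at most $4\alpha^2/m^2$ to $Q_l(\bar x)$. Otherwise $l\in i_{t+s-1}+aD$ for exactly $K-1$ values of $a$, and each of these edges contributes at most $4\alpha^2$. Thus $Q_l(\bar x)\le4\Gamma K\alpha^2\le b$. So $\bar x/\sqrt2$ is feasible, and the optimal value is at most $-1/(2\sqrt\Gamma)$.

An $\varepsilon$-solution satisfies $Q_l(x)\le2b$ and $\|x\|^2\le2$. Taking $l=i_{t+s-1}$ gives $\sum_a\|y_s-O_sy_{s-1}\|^2\le2b$ over the true cells at level $t$. By the triangle inequality and (4.4),

$$
|\xi_t(x)-\xi_{t-1}(x)|\le h\sqrt{2b}+2\sqrt2/m\le2h\sqrt{2b}.
$$

Since $b\le1/(200\Gamma^3)$, we conclude that

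$$
\xi_L(x)\ge\frac1{2\sqrt\Gamma}-\varepsilon-2\Gamma\sqrt{2b}\ge\frac1{4\sqrt\Gamma}.\qquad\square
$$

The following lemma shows that a product of partly known rotations forgets its input. Lipschitz constants on the sphere refer to geodesic distance.

**Lemma 6.** *Let $P_0,\dots,P_{2r-1}$ be fixed orthogonal projectors of rank at most $\gamma^2m$. For $s=1,\dots,2r$, let $O_s=\bar O_sR_s$ be independent, where $\bar O_s\in SO(m)$ is fixed and $R_s$ is a rotation of $\ker P_{s-1}$, extended by the identity. Suppose that $R_s$ has Haar density proportional to $\exp\langle\Lambda_s,R\rangle$ with $\|\Lambda_s\|\le100\gamma m$. Put $V_s=\bar O_sP_{s-1}$, and assume that*

$$
\|V_r\cdots V_1\|\le\gamma,\qquad\|V_{2r}\cdots V_{r+1}\|\le\gamma.\tag{4.5}
$$

*If $F$ is $1$-Lipschitz on the unit sphere, then $u\mapsto\mathbf EF(O_{2r}\cdots O_1u)$ is $O(\gamma)$-Lipschitz.*

*Proof.* In the Frobenius metric, $SO(q)$ has Ricci curvature $(q-2)/4$ [1, Appendix F]. The Hessian of $R\mapsto\langle\Lambda_s,R\rangle$ is bounded by $\|\Lambda_s\|$. The Bakry–Émery criterion [4] says that a lower bound $\kappa>0$ on Ricci curvature plus the Hessian of the potential implies $\operatorname{Var}\phi\le\kappa^{-1}\operatorname{Lip}(\phi)^2$. For large $T$, it applies to $R_s$ with $\kappa=m/8$.

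Let $A$ be skew-symmetric and supported on $\ker P_{s-1}$. Integration by parts on the group gives

$$
\Big|\mathbf E\frac d{d\alpha}\phi(R_se^{\alpha A})\Big|_{\alpha=0}\Big|=\big|\operatorname{Cov}(\phi(R_s),\langle\Lambda_s,R_sA\rangle)\big|\le800\gamma\operatorname{Lip}(\phi)\|A\|_F.\tag{4.6}
$$

For orthonormal $w,w'\in\ker P_{s-1}$, take $A=ww'^T-w'w^T$ and $\phi(R)=z^TRw'$ with any unit $z$. Then (4.6) gives $\|\mathbf ER_sw\|=O(\gamma)$. The variance bound and the rank bound now give $\mathbf E\|P_sO_sw\|=O(\gamma)$ for $s<2r$.

Put $u_s=O_s\cdots O_1u$. We have

$$
P_su_s=P_sV_sP_{s-1}u_{s-1}+P_sO_s(I-P_{s-1})u_{s-1}.
$$

Iterating this identity and using the first part of (4.5), we obtain

$$
\mathbf E\|P_su_s\|=O(\gamma)\qquad(r\le s<2r).\tag{4.7}
$$

By approximation, we may assume that $F$ is smooth. Let $F_s(v)=\mathbf EF(O_{2r}\cdots O_{s+1}v)$, and let $\nabla$ denote the spherical gradient. Then $\|\nabla F_s\|\le1$ and

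$$
\nabla F_{s-1}(v)=V_s^T\,\mathbf E\nabla F_s(O_sv)+(I-P_{s-1})\nabla F_{s-1}(v).\tag{4.8}
$$

We claim that the last term has norm $O(\gamma+\|P_{s-1}v\|)$. This is clear if $\|P_{s-1}v\|>1/2$. Otherwise put $v'=(I-P_{s-1})v$. Since the gradient is orthogonal to $v$, its component along $v'$ is at most $2\|P_{s-1}v\|$. For a unit vector $w\in\ker P_{s-1}$ orthogonal to $v'$, apply (4.6) with $\phi(R)=F_s(\bar O_sRv)$ and $A=(wv'^T-v'w^T)/\|v'\|^2$. Since $Av=w$, the component along $w$ is $O(\gamma)$. This proves the claim.

Iterate (4.8) for $s=r+1,\dots,2r$. The second part of (4.5) bounds the main term, and (4.7) bounds the remainders. Hence $\|\nabla F_0(u)\|\le\mathbf E\|\nabla F_r(u_r)\|=O(\gamma)$. □

Now fix a deterministic algorithm with $T$ calls. For each query and each edge, record

$$
W_ly_{s-1}\ \text{ and }\ W_l^Ty_s\ \text{ for every }l,\qquad\text{and}\qquad\sum_l\lambda_lW_l.
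$$

These records determine the oracle's answer. Let $\mathcal F_\tau$ be generated by all keys and the records of the first $\tau$ queries.

Each query is a function of earlier records, and each new record involves only one edge. By induction, the edges are independent given $\mathcal F_\tau$ under $\mathbf P_0$, and the conditional law of an edge depends only on the queries and its own records. Put $Z_{a,t}^\tau=\mathbf E_0[Z_{a,t}\mid\mathcal F_\tau]$. Two facts follow.

- (F1) On $\mathcal F_\tau$, the density of $\mathbf P_t$ with respect to $\mathbf P_0$ is $\prod_a\prod_{s\le t}Z_{a,s}^\tau$.
- (F2) Given $\mathcal F_\tau$, the matrices at levels above $t$ have the same law under $\mathbf P_t$ and $\mathbf P_0$.

The last lemma shows that a link with fresh keys is almost undetectable.

**Lemma 7.** *If $t+h<t'\le L$ and $\tau\le T$, then $\mathbf E_t(1-Z_{a,t'}^\tau)_+\le m^{-3}$ for every $a$.*

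*Proof.* We treat the first $h/2$ edges of the true cell $(a,t')$. The other half is treated in the same way, with the order reversed and all matrices transposed.

On edge $s$, let $P_{s-1}$ project onto the span of the queried vectors $y_{s-1}$ and the recorded vectors $W_j^Ty_s$, $j\in c_s$. Its rank is at most $T(1+\gamma^{-3})\le\gamma^2m$. Enlarge $\mathcal F_\tau$ to $\mathcal F'$ by revealing, on each edge, $V_s=O_sP_{s-1}$ and all rotations other than $O_s$, and likewise on the second half. The $O_s$ remain conditionally independent.

*(i) The conditional law of $O_s$.* Restrict the queried multipliers to the index set $c_s+aD$, and let $\Pi$ be the orthogonal projector onto their span. Call $c_s$ *masked* if $\sum_{j\in c_s}\Pi_{jj}\le\gamma^2$.

Suppose that $c_s$ is masked, and let $i\in c_s$ be the key. Every $\lambda$ in the span satisfies $|\lambda_i|\le2\gamma\|(\lambda_l)_{l\notin c_s}\|$. Hence there is a vector $\alpha$ in the span of the vectors $(\lambda_l)_{l\notin c_s}$ such that

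$$
\|\alpha\|\le2\gamma,\qquad\lambda_i=\sum_{l\notin c_s}\alpha_l\lambda_l\quad\text{for every query}.
$$

By conditional independence, we may fix all other edges, and the other rotations on this edge, from the outset. Reveal the remaining records one at a time, putting the products with $O_s$ first in each query. Such a product restricts $O_s$ to the rotations with prescribed values on a subspace. It leaves a continuous Haar density unchanged up to normalization.

All other records amount to linear measurements of the matrices $\tilde W_l=W_l+\alpha_lO_s$ $(l\notin c_s)$. Given $O_s$ and the past, each is Gaussian, with covariance and support independent of $O_s$. The product of these Gaussian densities is the same expression as for queries fixed in advance. The whole matrix $\sum_l\alpha_l\tilde W_l$ is measured, so the likelihood of the value $O_s=O$ is proportional to

$$
\exp\Big(25m\Big\langle O,\sum_l\alpha_l\tilde W_l\Big\rangle-\frac{25m}2\|\alpha\|^2\|O\|_F^2\Big).
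$$

The second term is constant. Under (4.2),

$$
25m\Big\|\sum_l\alpha_l\tilde W_l\Big\|\le25m(2\gamma+4\gamma^2)\le100\gamma m.
$$

After $V_s$ is revealed, $O_s$ therefore has the form required in Lemma 6.

*(ii) Most windows are good.* Divide the $h/2=2r^2$ edges into $r$ consecutive windows of length $2r$. Call a window *good* if all its classes are masked and (4.5) holds in it.

Under $\mathbf P_t$, the keys $i_{t'},\dots,i_{t'+h-1}$ are independent and uniform, and they are independent of all matrices. Condition on the matrices, which fixes the queries. Except with probability $m^{-\omega(1)}$, conditions (4.2) and (4.3) hold at level $t'$.

Each coset of $aD$ contains at least $T\gamma^{-3}$ classes. Since $\operatorname{tr}\Pi\le T$, at most $T\gamma^{-2}$ of them are unmasked. Thus the classes $c_s$ are unmasked independently, each with probability at most $\gamma$.

Now condition also on the classes. The projectors $P_s$ are then fixed, and the keys are independent and uniform in their classes. Put $M_0=P_0$ and

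$$
M_s=P_s\Big(\gamma^3\sum_{j\in c_s}W_jM_{s-1}W_j^T\Big)P_s.
$$

By (4.3) and the rank bound, $\|M_s\|_F\le(\gamma+\gamma^2)\|M_{s-1}\|_F$. Consequently

$$
\mathbf E\|V_r\cdots V_1\|_F^2=\operatorname{tr}M_{r-1}\le m(2\gamma)^{r-1}\le\gamma^3.
$$

The same bound holds in each half of each window. By Markov's inequality, (4.5) fails with probability at most $2\gamma$, independently in different windows.

For each of the two causes of failure, the probability that it affects $r/4$ or more windows is $O(\gamma^{r/4})$. Hence at least $r/2$ windows are good, except with probability $O(m^{-8})$.

*(iii) Conclusion.* For any measurable set $B$, the function $F(v)=\int_B\chi(v,z)\,dz$ is $m^2$-Lipschitz. This holds because shrinking the radius of a cap by a factor $\beta\le1$ retains at least a fraction $\beta^{m-1}$ of its measure.

Averaging over random rotations preserves the spherical mean and never increases a Lipschitz constant. If $r/2$ windows are good, Lemma 6 therefore shows that the density

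$$
f^-(z)=\mathbf E_0[\chi(O_{h/2}\cdots O_1e^-,z)\mid\mathcal F']
$$

satisfies $\int(1-f^-)_+\,dz=O(m^2\gamma^{r/2})\le m^{-4}$. The corresponding density $f^+$ of the second half satisfies the same bound. By conditional independence,

$$
\mathbf E_0[Z_{a,t'}\mid\mathcal F']=\int f^-f^+\,dz\ge1-2m^{-4},
$$

except with $\mathbf P_t$-probability $O(m^{-8})$. Jensen's inequality and (F2) complete the proof. □

We can now prove the randomized lower bound.

**Theorem 4.** *For every $\delta>0$ there is a constant $C$ with the following property. Suppose that*

$$
T\ge C,\qquad m\ge CT^{4+\delta},\qquad n\ge T^C,\qquad\varepsilon\le T^{-3}/C.
$$

*Then for every randomized algorithm with $T$ calls of the Lagrangian oracle, there is a convex QCQP satisfying Assumption Scale on which it outputs an $\varepsilon$-solution with probability less than $1/10$.*

*Proof.* We may assume $\delta\le1$. Extra variables and zero constraints can be added to the construction, and $b/10\ge1/(4000\Gamma^3)$. By averaging over the seed, it suffices to show that the success probability of a deterministic algorithm under $\mathbf P_L$ tends to zero, uniformly over algorithms.

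Let $\Delta_\tau$ be the largest total variation distance on $\mathcal F_\tau$ between $\mathbf P_{\tau h}$ and $\mathbf P_t$ for $\tau h\le t\le L$. The keys have the same law under every $\mathbf P_t$, so $\Delta_0=0$. By (F1),

$$
\Delta_\tau\le\mathbf E_{\tau h}Y_\tau,\qquad Y_\tau=\min\Big\{1,\ \sum_a\sum_{s>\tau h}(1-Z_{a,s}^\tau)_+\Big\}.
$$

For $\tau\ge1$, the variable $Y_\tau$ is determined by $\mathcal F_{\tau-1}$ and the matrices at levels above $\tau h$. By (F2) and Lemma 7,

$$
\mathbf E_{\tau h}Y_\tau\le\Delta_{\tau-1}+\mathbf E_{(\tau-1)h}Y_\tau\le\Delta_{\tau-1}+L/m^2.
$$

Hence $\Delta_T\le TL/m^2$.

Under $\mathbf P_{Th}$, the last key $i_{L+h}$ is independent of the other keys and of the output $x$. For each $a$, it selects one of $m\gamma^3$ exit coordinates uniformly. By the Cauchy–Schwarz inequality, the conditional mean of $\xi_L(x)^2$ is at most $\|x\|^2/(m\gamma^3)$.

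By Lemma 5 and Markov's inequality, the success probability under $\mathbf P_L$ is at most

$$
\frac{32\Gamma}{m\gamma^3}+\frac{TL}{m^2}+m^{-\omega(1)}.
$$

This tends to zero as $T\to\infty$. Conditioning on (4.2), which makes the problem admissible, does not change that conclusion. □

Combining Theorems 1, 2 and 4 gives the following.

**Corollary 1.** *Consider problems satisfying Assumption Scale, and randomized algorithms that succeed with probability at least $1/2$ on each of them.*

(i) *For every $\delta>0$ there is an integer $C$ such that, for large $m$, $n=m^C$ and $\varepsilon=1/m$, the deterministic and the randomized Lagrangian oracle complexities of convex QCQP both lie between $m^{1/4-\delta}$ and $m^{1/4+\delta}$.*

(ii) *If $m=n=\lceil\varepsilon^{-C}\rceil$ for a sufficiently large absolute constant $C$, the randomized Lagrangian oracle complexity of (1.1) is $\varepsilon^{-1/3}$ up to logarithmic factors. With the full oracle, $\tilde O(\varepsilon^{-2/7})$ calls suffice.*

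## §5. Concluding remarks

We have shown that, in polynomial dimension and at polynomially small accuracy, the cost of seeing a convex QCQP only through Hessians of the Lagrangian has exponent $1/4$ in the number of constraints. Randomization does not change this exponent. It is attained by an SQCQP method whose positive semidefinite constraint matrices are recovered from aggregated data.

These results concern oracle calls only. The subproblems of Algorithm RSQCQP are convex but expensive, and the matrices $G_i$ need not be sparse, so we make no claim about running time. It remains open whether the same count can be reached with subproblems as cheap as those of SQP. It also remains open whether the loss $T^\delta$ and the large dimension in Theorem 4 can be removed.
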